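# An Elementary Analysis of the Deep Extended Hazard Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The Deep Extended Hazard (DeepEH) estimator of Zhong, Mueller and Wang fits two neural networks to right censored data through a kernel pseudo-likelihood. Their main theorem asserts that it converges at the rate set by the intrinsic dimension of the unknown functions. We show that this theorem is false as printed, so it cannot be proved at full strength. Its assumptions admit unidentified models, and its bandwidth can leave a bias larger than the claimed rate. We then give an elementary proof of a corrected theorem for the same estimator. For identified models with smooth censoring, it yields the claimed rate at the prescribed bandwidth, with a smaller logarithmic factor, in exactly the cases that our counterexample leaves possible. Replacing the kernel by a polynomial baseline gives that rate at every smoothness level.

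## 1 Introduction

In clinical and reliability studies, a subject's features may change both the size of a risk and the speed at which it develops. The extended hazard model allows for both effects. Chen and Jewell [2] studied its linear form, in which the two effects cannot be separated when the baseline hazard is Weibull. Zeng and Lin [8] developed a kernel-smoothed profile likelihood for accelerated failure times, Tseng and Shu [5] carried it over to extended hazards, and Zhao et al. [10] used a spline sieve instead.

Zhong, Mueller and Wang [11] replaced the linear predictors by neural networks and stated consistency and a convergence rate. Theirs is the only argument for this estimator that we know of. Wu et al. [7], for example, obtain Hellinger rates for neural survival models, but with an ordinary likelihood. The argument in [11] combines uniform laws for kernel sums, a bracketing maximal inequality and two general theorems on M-estimators. It also needs a curvature bound and a bound on the smoothing error, displays (3) and (6) of its appendix. Neither is derived there, and the first can fail.

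This paper takes a more direct route. Toss a coin for each subject, fit the baseline hazard on the heads, and score it on the tails. By Jensen's inequality, twice the expected score is at least the pseudo-likelihood, up to a small error. The score is a sum of conditionally independent terms, so one exponential moment and a union bound control it. Comparing two feature values then eliminates the baseline hazard. The splitting occurs only in the proof.

No chaining, peeling, preliminary consistency step or expansion of the profile likelihood is needed. Apart from classical inequalities, we import only the network approximation and covering bounds of Schmidt-Hieber [4], which [11] also uses. The union bound on exponential moments follows Barron and Cover [1] and Zhang [9]. Held-out likelihood ratios are used in a similar way by Wasserman et al. [6].

## 2 Background

### 2.1 Model and Estimator

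We observe $n$ independent copies of $(X,O,\Delta)$, where $X\in[0,1]^p$, $O=T\wedge C$ and $\Delta=1(T\le C)$. The event time $T$ and censoring time $C$ are independent given $X$, and $T$ has hazard
$$\lambda(t|X)=\lambda_0(te^{h_1(X)})e^{h_2(X)}$$
and survival function $S(t|X)$. Write $h=(h_1,h_2)$ and $Z=\log O$.

Let $K$ be a kernel with distribution function $\Phi$, and let $K_b=K(\cdot/b)/b$. For $g=(g_1,g_2)$, put $R_j=Z_j+g_1(X_j)$, $w=e^{g_2-g_1}$ and
$$k_j(u)=\Delta_jK_b(R_j-u),\quad v_j(u)=w(X_j)\Phi\Big(\frac{R_j-u}{b}\Big),\quad N_g=\sum_jk_j,\quad V_g=\sum_jv_j .$$
Up to a term free of $g$, the pseudo-likelihood of [11] is $Q(g)/n$, where
$$Q(g)=\sum_i\Delta_i\Big\{\log\frac{w(X_i)N_g(R_i)}{V_g(R_i)}-1\Big\}.$$

Let $\mathcal G$ be the class of ReLU networks in [11]. They have depth $M$, widths $d_1,\dots,d_M$, sparsity $s$, parameters in $[-1,1]$ and supremum norm at most $A$. The estimator $\hat h$ maximizes $Q/n-\rho J$ over $\mathcal G^2$, where $J$ is the sum of squared parameters. With $g=\hat h$ and $0/0=0$,
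$$\hat S(t|x)=\exp\Big\{-w(x)\int_{-\infty}^{\log t+g_1(x)}N_g/V_g\Big\}.$$

Adding constants to $g_1,g_2$ changes neither $Q$ nor $\hat S$. We therefore assess the centered estimator $\hat h^\circ=\hat h-\sum_i\Delta_i\hat h(X_i)/\sum_i\Delta_i$.

### 2.2 The Original Claims

Let $\mathcal H$ be the composite Hölder class of [4, 11]. Its members are compositions of layers $l=0,\dots,L$. Each coordinate of layer $l$ depends on at most $p_l^*$ variables and lies in an $\alpha_l$-Hölder ball of radius $B$. Set
$$\alpha_l^*=\alpha_l\prod_{i>l}(\alpha_i\wedge1),\qquad r_n=\max_{0\le l\le L}n^{-\alpha_l^*/(2\alpha_l^*+p_l^*)}.$$
As in [4], the index $l=0$ is included. Let $(\bar\alpha,\bar p)$ be a pair $(\alpha_l^*,p_l^*)$ attaining the maximum, and let $\alpha_*=\lceil\bar\alpha\rceil$.

The assumptions on the data in [11] are the following:

- $h_k\in\mathcal H$ and $\mathbb E[\Delta h_k(X)]=0$ for $k=1,2$.
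- $O\le\tau$, and $\lambda_0$ is positive and $C^2$ on $[0,\tau]$.
- The sub-density of uncensored times is twice differentiable, and $\mathbb P(T\ge\tau|X)$ is bounded away from zero.

Theorem 1 of [11] claims consistency in $L^2$ for $h$ and $S$. Its Theorem 2 claims the rate $r_n\log^2n$ when $\lambda_0\in C^{\alpha_*}$, $b=O(n^{-1/(2\alpha_*+1)})$ and $\rho s=O(r_n^2)$.

## 3 Theoretical Analysis

We work under the following assumptions. All proofs for this section are in the Appendix.

**(B1)** $h_k\in\mathcal H$ and $\mathbb E[\Delta h_k(X)]=0$ for $k=1,2$. The density of $X$ is bounded away from zero on $[0,1]^p$.

**(B2)** $0<C\le\tau$, and $\mathbb P(C\ge\tau_0|X)$ is bounded away from zero for some $\tau_0\in(0,\tau]$.

**(B3)** $\lambda_0$ is positive and $C^2$ on $[0,\tau e^{\max h_1}]$, and is not constant on $[0,\tau_0e^{\min h_1}]$.

**(B4)** $K$ is a symmetric probability density, Lipschitz on $\mathbb R$, supported in $[-1,1]$ and largest at $0$.

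**(B5)** $A\ge B\vee1$ is fixed, $s\asymp nr_n^2\log n$, and $nr_n^2\lesssim\min_kd_k\le\max_kd_k\lesssim n$. Also $c_{\mathcal H}\log n\le M\lesssim\log n$ for a sufficiently large constant $c_{\mathcal H}$.

The density bound in (B1) allows errors to be measured in Lebesgue norm. Assumption (B2) says that subjects remain under observation until $\tau_0$, which a condition on $T$ alone does not ensure. Assumption (B3) imposes smoothness on the range where $\lambda_0$ is evaluated, and excludes the unidentified case. Assumption (B4) requires less differentiability than [11] but restricts the shape of $K$. It covers the Epanechnikov, biweight and triangular kernels. Assumption (B5) includes the lower bounds on network size that approximation requires.

Let $X$ be a new feature vector, independent of the sample, and define
$$\mathcal E_n=\sum_{k=1}^2\|\hat h_k^\circ-h_k\|_{L^2([0,1]^p)}+\|\hat S(\cdot|X)-S(\cdot|X)\|_{L^2([0,\tau_0])}.$$

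**Theorem 1.** *Under (B1)–(B5), if $\rho s\to0$, $b\to0$ and $nb/\log n\to\infty$, then $\mathcal E_n\to0$ in probability.*

This follows at once from the next result. Call the censoring *smooth* if $t\mapsto\mathbb P(C\ge t|X=x)^{1/2}$ has a Lipschitz derivative on $[0,\infty)$, uniformly in $x$. Smooth censoring forces $\tau_0<\tau$.

**Theorem 2.** *Under (B1)–(B5), if $1/n\le b\to0$, then $\mathcal E_n=O_p(\varepsilon_n)$, where*
$$\varepsilon_n=r_n\log^{3/2}n+\sqrt{\rho s}+\sqrt{\frac{\log n}{nb}}+\beta .$$
*Here $\beta=\sqrt b$ in general, and $\beta=b^2$ under smooth censoring.*

Suppose that $\rho s=O(r_n^2)$. Since $n^{-\alpha_*/(2\alpha_*+1)}\le r_n$, Theorem 2 gives $\mathcal E_n=O_p(r_n\log^{3/2}n)$ in each of these cases:

| Censoring | Bandwidth | Condition |
|---|---|---|
| smooth | $b\asymp n^{-1/(2\alpha_*+1)}$, as in [11] | $b^2=O(r_n)$, automatic if $\bar\alpha\le2$ |
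| smooth | $b\asymp n^{-1/5}$ | $\bar\alpha\le2\bar p$ |
| arbitrary, including $\tau_0=\tau$ | $b\asymp n^{-1/2}$ | $2\bar\alpha\le\bar p$ |

The first row covers the nine-variable example of [11], where $r_n=n^{-2/7}$. Proposition 2 below shows that the condition in this row is necessary. All three conditions disappear if the baseline hazard is fitted without a kernel.

**Theorem 3.** *Assume (B1)–(B3), (B5), $\lambda_0\in C^{\alpha_*}[0,\tau e^{\max h_1}]$ and $\rho s=O(r_n^2)$. Let $\mathcal P$ consist of the polynomials of degree at most $n^{1/(2\alpha_*+1)}$ that are bounded on $[0,\tau e^A]$ by a sufficiently large constant. Maximize*
$$\frac1n\sum_i\Big\{\Delta_i\log\lambda(O_i|X_i)-\int_0^{O_i}\lambda(t|X_i)\,dt\Big\}-\rho J(g)$$
*over $\lambda(t|x)=\exp\{\pi(te^{g_1(x)})+g_2(x)\}$ with $g\in\mathcal G^2$ and $\pi\in\mathcal P$. The resulting estimators of $h$ and $S$ satisfy $\mathcal E_n=O_p(r_n\log^{3/2}n)$.*

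## 4 Counterexamples

The first example is an instance of the Weibull ambiguity known from [2].

**Proposition 1.** *No estimator of $h_1$ is consistent for all models satisfying the assumptions of [11].*

*Proof.* Let $X$ be uniform on $[0,1]$, $C\equiv\tau=1$, $\lambda_0\equiv1$ and $h_2=0$. Take either $h_1=0$ or $h_1(x)=x-1/2$. In both models $T$ is standard exponential and independent of $X$. Hence $\mathbb E[\Delta h_k(X)]=0$, the sub-density is $e^{-t}$, and $\mathbb P(T\ge1|X)=e^{-1}$, so all the assumptions hold. The data have the same law in the two models, although the functions $h_1$ differ. ∎

The second example shows that identifiability alone does not restore the rate.

**Proposition 2.** *Let $X$ be uniform on $[0,1]^p$, $h=0$, $\tau=1$, $\tau_0=1/2$ and $\lambda_0(t)=1/(2-t)$ on $[0,1]$. Let $C$ be independent of $(X,T)$, with any law on $[3/4,1]$. Assume (B4), (B5) and $1/n\le b\to0$. If the DeepEH estimator satisfies $\mathcal E_n=O_p(r_n\log^2n)$, then $b^2=O(r_n\log^2n)$.*

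The proof is in Section A.5. The example allows both $C\equiv1$ and smooth censoring. At the bandwidth of [11], $b^2$ and $r_n$ are of the order of powers of $n$, so the conclusion is equivalent to $b^2=O(r_n)$. This fails, for instance, when $\bar\alpha=3$ and $\bar p=1$, since then $b^2\asymp n^{-2/7}$ and $r_n=n^{-3/7}$.

## 5 Conclusion

A random split reduces the analysis of DeepEH to an exponential moment bound for a single observation. This gives consistency and an explicit error bound. Under smooth censoring, it also settles when the rate of [11] holds at the bandwidth of [11]. We have not determined whether the kernel estimator can reach that rate outside the tabulated cases, or whether the term $\sqrt b$ is sharp. Theorem 3 reaches the rate in all cases, but for a modified estimator.

# Appendix

## A Proofs of Theorems

### A.1 Notation and Basic Facts

Throughout, $n$ is large and all pairs $g$ satisfy $\|g_k\|_\infty\le3A$. Constants do not depend on $n$, $b$, $g$ or a candidate hazard. Extend $\log\lambda_0$ from the first interval in (B3) to $[0,\infty)$ with the same smoothness. This does not alter the law of the data.

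**Networks.** Under (B1) and (B5), the following two facts hold.

- There is $\bar g\in\mathcal G^2$ with $\|\bar g-h\|_\infty\lesssim r_n$ and $J(\bar g)\le2s$. This is the approximation step in the proof of [4, Theorem 1].
- There is an $n^{-3}$-net $\mathcal N\subset\mathcal G^2$ in supremum norm with $\log|\mathcal N|\lesssim sM\log n\lesssim nr_n^2\log^3n$ [4, Lemma 5]. Indeed, a network has $O(s)$ active parameters among $O(Mn^2)$ positions, and is $n^{O(M)}$-Lipschitz in them.

**Hazards in log time.** For $\mu\ge0$, let $m_{g,\mu}(z|x)=w(x)\mu(z+g_1(x))$. The hazard of $\log T$ is $m_*=m_{h,\mu_0}$, where $\mu_0(u)=e^u\lambda_0(e^u)$. The function $\log\mu_0$ is Lipschitz on every left half-line. Hence, for $z\le\log\tau+1$,
$$m_*(z|x)\asymp m_{g,\mu_0}(z|x)\asymp e^z,\qquad \Big|\frac{m_{g,\mu_0}}{m_*}(z|x)-1\Big|\lesssim|g-h|(x).\tag{1}$$

With $I(z)=\Phi((Z-z)/b)$, define the score of a hazard $m$ by
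$$\ell(m)=\Delta\log m(Z|X)-\int m(z|X)I(z)\,dz.$$
For subject $i$ this reads $\ell_i(m_{g,\mu})=\Delta_i\log\{w(X_i)\mu(R_i)\}-\int\mu v_i$. With $z_0=\log\tau_0$, define the loss by
$$D_m(x)=1\wedge\int_{-\infty}^{z_0}|m-m_*|(z|x)\,dz,\qquad D(m)=\mathbb ED_m(X)^2 .$$

**Smoothing error.** Let $y(z|x)=\mathbb P(Z\ge z|X=x)$. The sub-density of uncensored $Z$ is $f=m_*y$. Let $y_b$ and $f_b$ be the convolutions of $y$ and $f$ with $K_b$ in $z$. Since $I(z)\ge\frac12 1(z\le Z)$, we have $y_b=\mathbb E[I|X]\ge y/2$.

Let $\nu=m_*y_b\,dz\,dP_X$, a measure of bounded mass, and let $\|\cdot\|$ be its $L^2$ norm. Define
$$a_0=\frac y{y_b}-1,\qquad a_1=\frac{f_b}{m_*y_b}-1,\qquad\omega=\|a_0\|+\|a_1\|.$$
Then $|a_0|\le1$, and $|a_1|\lesssim b$ because $\log m_*$ is Lipschitz. For bounded $\phi$,
$$\mathbb E[\Delta\phi(Z,X)]=\int\phi(1+a_0)\,d\nu,\qquad\mathbb E\int\phi\, m_*I\,dz=\int\phi\,d\nu.\tag{2}$$

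We claim that
$$\omega\lesssim\beta.\tag{3}$$
In general, monotonicity of $y$ gives $\|a_0\|^2\lesssim\mathbb E\int|y-y_b|\,dz\le\mathbb E\int\{y(z-b)-y(z+b)\}\,dz=2b$, which suffices.

Under smooth censoring, fix $(z,x)$ and let $\psi$ be either $\sqrt{y}$ or $\sqrt{f/m_*(z)}$ on $[z-1,z+1]$. In both cases $\psi'$ is uniformly Lipschitz and $\psi(z)^2=y(z)\le1$. The inequality $0\le\psi(z)\pm t\psi'(z)+O(t^2)$ at $t=\psi(z)^{1/2}$ gives $\psi'(z)^2\lesssim\psi(z)$. If $\psi(z)=0$, then $\psi'(z)=0$ directly. Squaring the Taylor expansion and using the symmetry of $K$ yields
$$\int K(v)\psi(z+bv)^2dv=y(z)+O\big(b^2\psi(z)+b^4\big).$$
Thus $|a_k|y_b\lesssim b^2\sqrt{y_b}+b^4$ for $k=0,1$. This gives $a_k^2y_b\lesssim b^4$ when $y_b\ge b^4$, and $|a_k|\lesssim1$ gives the same bound otherwise. This proves (3).

**Population kernel sums.** Let $\bar N_g=\mathbb Ek_1$, $\bar V_g=\mathbb Ev_1$ and $\eta_g=\bar N_g/(\mu_0\bar V_g)-1$ on $\{\bar V_g>0\}$. The map $(z,x)\mapsto u=z+g_1(x)$ sends $m_{g,\mu_0}y_b\,dz\,dP_X$ to $\mu_0\bar V_g\,du$, and sends $f_b\,dz\,dP_X$ to $\bar N_g\,du$. So $\eta_g(u)$ is the conditional mean of $(1+a_1)m_*/m_{g,\mu_0}-1$ given $u$, under the first measure. By (1) and Jensen's inequality,
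$$\sup|\eta_g|\lesssim b+\|g-h\|_\infty,\qquad\int\eta_g^2\mu_0\bar V_g\lesssim\omega^2+\|g-h\|^2_{L^2(P_X)}.\tag{4}$$

**An inverse moment.** If $\Sigma$ is a sum of independent variables $Y_j\in[0,a]$ and $\mathbb E\Sigma>0$, then
$$\mathbb E\frac1{a+\Sigma}\le\frac1{\mathbb E\Sigma},\qquad\mathbb E\log(a+\Sigma)\ge\log\mathbb E\Sigma.\tag{5}$$
Indeed, by independence,
$$\mathbb E\Sigma\cdot\mathbb E\frac1{a+\Sigma}\le\sum_j\mathbb E\frac{Y_j}{a+\Sigma-Y_j}\le1,$$
since each denominator is at least $\Sigma$. Jensen's inequality gives the second claim. The binomial case is standard [3, Lemma 4.1].

### A.2 Four Lemmas

**Lemma 1 (one observation).** *There are constants $\theta,c_1,c_2>0$ such that every hazard $m\ge0$ that is integrable on left half-lines satisfies*
$$\mathbb E\exp[\theta\{\ell(m)-\ell(m_*)\}]\le\exp\{c_1\omega^2-c_2D(m)\}.$$

*Proof.* Put $q=m/m_*$, $\phi=\sqrt{q\wedge4}-1\in[-1,1]$ and $\gamma=(q/4-1)_+$. Then
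$$q=(1+\phi)^2(1+\gamma)=(1+\phi)^2+4\gamma.$$
Suppress $X$ from the notation, and let $H(z)=\int_{-\infty}^zm_*$ and $\Gamma(z)=\int_{-\infty}^z\gamma m_*$. Using $\log(1+\phi)\le\phi$ and $I\ge\frac12 1(z\le Z)$, we get $\ell(m)-\ell(m_*)\le U_1+U_2$, where
$$U_1=2\Delta\phi(Z)-\int(2\phi+\phi^2)m_*I,\qquad U_2=\Delta\log\{1+\gamma(Z)\}-2\Gamma(Z).$$

The variable $U_1$ is uniformly bounded. By (2) and Cauchy–Schwarz, $\mathbb EU_1^2\lesssim\|\phi\|^2$ and
$$\mathbb EU_1=2\int\phi a_0\,d\nu-\|\phi\|^2\le2\omega^2-\|\phi\|^2/2.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, a small fixed $\theta\le1/2$ gives
$$\mathbb Ee^{2\theta U_1}\le1+4\theta\omega^2-\theta\|\phi\|^2/2.$$

Given $(X,C)$, the variable $\log T$ has density $m_*e^{-H}$ on $(-\infty,\log C]$. Therefore
$$\mathbb E[e^{U_2}|X,C]=\int_{-\infty}^{\log C}(1+\gamma)m_*e^{-H-2\Gamma}+e^{-(H+2\Gamma)(\log C)}=1-\int_{-\infty}^{\log C}\gamma m_*e^{-H-2\Gamma}.$$
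If $C\ge\tau_0$, the last integral is at least $e^{-H(z_0)}(1-e^{-2\Gamma(z_0)})/2$. By (B2) and $x^{2\theta}\le1+2\theta(x-1)$, there is $c>0$ with
$$\mathbb Ee^{2\theta U_2}\le1-c\,\mathbb E[1\wedge\Gamma(z_0)].$$

Now $|q-1|\le3|\phi|+4\gamma$, and $y_b$ is bounded below for $z\le z_0$. Hence $D(m)\lesssim\|\phi\|^2+\mathbb E[1\wedge\Gamma(z_0)]$. Conclude using $e^{\theta(U_1+U_2)}\le(e^{2\theta U_1}+e^{2\theta U_2})/2$ and $1+x\le e^x$. ∎

Let $\xi_1,\dots,\xi_n\in\{0,1\}$ be independent fair coins, independent of the data. For $g\in\mathcal G^2$, set
$$\tilde N=\frac{3K(0)}b+\sum_j\xi_jk_j,\qquad\tilde V=3e^{2A}+\sum_j\xi_jv_j,\qquad\chi(u)=1\wedge ne^u,$$
and let $\tilde m_g=m_{g,\chi\tilde N/\tilde V}$. This hazard uses only the subjects with $\xi_j=1$.

**Lemma 2 (random splitting).** *There is a function $W$ of the data with $\mathbb EW\lesssim b^{-1}\log n$ such that, for all $g\in\mathcal G^2$,*
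$$2\,\mathbb E\Big[\sum_{i:\xi_i=0}\ell_i(\tilde m_g)\,\Big|\,\text{data}\Big]\ge Q(g)-W.$$

*Proof.* Let $\mathbb E_i$ denote expectation given the data and $\xi_i=0$. The left side equals $\sum_i\mathbb E_i\ell_i(\tilde m_g)$.

We have $k_j\le K(0)/b$ and $v_j\le e^{2A}$, so the factors $3$ compensate for the loss of any two summands. By (5), even given the values of two coins, $1/\tilde N$ and $1/\tilde V$ have means at most $2/N_g$ and $2/V_g$. Also $\mathbb E_i\tilde V\le V_g/2+3e^{2A}$. It follows that
$$\mathbb E_i\log\frac{\tilde N}{\tilde V}\ge\log\frac{N_g}{V_g}-\frac{6e^{2A}}{V_g},\qquad\mathbb E_i\frac{\tilde N}{\tilde V}\le\frac{N_g+6K(0)/b}{V_g}.$$
The first bound uses Jensen's inequality. For the second, expand $\tilde N$ and condition on $\xi_j=1$ in the $j$th term, $j\ne i$.

Summing over $i$, and using $\sum_iv_i=V_g$ and $\int N_g=\sum_i\Delta_i$, gives
$$\sum_i\mathbb E_i\ell_i(\tilde m_g)\ge Q(g)-\sum_i\frac{6e^{2A}}{V_g(R_i)}-\frac{6K(0)}b\int_{\{V_g>0\}}\chi-\sum_i\Delta_i\log\frac1{\chi(R_i)}.$$
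The first error is $O(\log n)$ by a harmonic sum, because $V_g(R_i)\gtrsim\#\{j:R_j\ge R_i\}$. The second is $O(b^{-1}\log n)$, because $V_g$ vanishes beyond $\log\tau+A+1$. The third is at most $\sum_i\Delta_i(A-\log n-Z_i)_+$, which has mean $O(1)$ since $f(z|x)\lesssim e^z$. None of these bounds depends on $g$. ∎

**Lemma 3 (value at the approximant).** $\;n\mathbb E\ell(m_*)-\mathbb EQ(\bar g)\lesssim n(r_n^2+\omega^2)+\log n$.

*Proof.* Take $g=\bar g$ and $\bar m=m_{g,\bar N_g/\bar V_g}$. Condition on subject $i$, with $\Delta_i=1$. Its own contribution to $N_g(R_i)$ is $K(0)/b$. By (5) and Jensen's inequality, the conditional mean of $\log(N_g/V_g)(R_i)$ is at least
$$\log\frac{(n-1)\bar N_g(R_i)}{(n-1)\bar V_g(R_i)+e^{2A}}.$$
The integral term of $\ell(\bar m)$ has mean $\int\bar N_g=\mathbb E\Delta$. Hence
$$\mathbb E\ell(\bar m)-\frac{\mathbb EQ(g)}n\le\mathbb E\log\Big\{1+\frac{e^{2A}}{(n-1)\bar V_g(R_1)}\Big\}\lesssim\int_0^1\log\Big(1+\frac1{nt}\Big)dt\lesssim\frac{\log n}n.$$
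Here we used $\bar V_g(u)\gtrsim\mathbb P(R_1\ge u)$, and the fact that this tail function, evaluated at $R_1$, is stochastically at least a uniform variable.

Write $\bar m=(1+\phi)m_*$. By (1) and (4), $|\phi|\le1/2$ holds $\nu$-almost everywhere and $\|\phi\|\lesssim r_n+\omega$. By (2) and $\log(1+\phi)\ge\phi-\phi^2$,
$$\mathbb E\ell(m_*)-\mathbb E\ell(\bar m)\le\int(2\phi^2-a_0\phi)\,d\nu\lesssim r_n^2+\omega^2.\qquad∎$$

**Lemma 4 (eliminating the baseline).** *For every $g$ and every measurable $\mu\ge0$,*
$$\sum_{k=1}^2\operatorname{Var}\{(g_k-h_k)(X)\}\lesssim D(m_{g,\mu}).$$

*Proof.* Let $\kappa=\tau_0e^{\min h_1}$, and for $\delta\in\mathbb R^2$ let
$$F(\delta)=\int_0^\kappa|\lambda_0(t)-e^{\delta_2}\lambda_0(te^{\delta_1})|\,dt.$$
Suppose $F(\delta)=0$. Taking $t=0$ gives $\delta_2=0$, so $\lambda_0(t)=\lambda_0(te^{-|\delta_1|})$ on $[0,\kappa]$. Iterating shows that $\delta_1=0$, since $\lambda_0$ is not constant.

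Near the origin, $F(\delta)=\int_0^\kappa|\delta_2\lambda_0+\delta_1t\lambda_0'|\,dt+o(|\delta|)$. The leading term is a norm in $\delta$, because $\lambda_0(0)>0$ and $\lambda_0'\not\equiv0$. By continuity and compactness, $F(\delta)\gtrsim|\delta|$ on bounded sets.

Now let $m=m_{g,\mu}$. Take $x,x'$, labeled so that $a=g_1(x)-g_1(x')\le0$, and put $\delta=(g-h)(x)-(g-h)(x')$. Whatever $\mu$ is,
$$m(z|x)=\frac{w(x)}{w(x')}\,m(z+a|x').$$
If $D_m(x),D_m(x')<1$, the triangle inequality and the substitution $t=e^{z+h_1(x)}$ give
$$D_m(x)+D_m(x')\gtrsim\int_{-\infty}^{z_0}\Big|m_*(z|x)-\frac{w(x)}{w(x')}m_*(z+a|x')\Big|dz\gtrsim F(\delta)\gtrsim|\delta|.$$
Otherwise $D_m(x)+D_m(x')\gtrsim|\delta|$ holds because $\delta$ is bounded. Square, and integrate over independent $x,x'\sim P_X$. ∎

### A.3 Proof of Theorems 1 and 2

**The functions $h_1$ and $h_2$.** Choose $g'\in\mathcal N$ within $n^{-3}$ of $\hat h$, using only the data. When $\Delta_i=1$, we have $N_g(R_i)\ge K(0)/b$ and $V_g(R_i)\gtrsim1$. By (B4), $Q$ is therefore $O(n^2/b)$-Lipschitz in supremum norm, and
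$$Q(g')\ge Q(\hat h)-O(1)\ge Q(\bar g)-2n\rho s-O(1).\tag{6}$$

For $g\in\mathcal N$, put
$$\Xi_g=\sum_{i:\xi_i=0}\big[\theta\{\ell_i(\tilde m_g)-\ell_i(m_*)\}+c_2D(\tilde m_g)-c_1\omega^2\big].$$
Condition on the coins and on the subjects with $\xi_j=1$. Lemma 1 then gives $\mathbb Ee^{\Xi_g}\le1$, so
$$\mathbb E\Xi_{g'}\le\log\mathbb E\sum_{g\in\mathcal N}e^{\Xi_g}\le\log|\mathcal N|.\tag{7}$$
Let $n_0=\#\{i:\xi_i=0\}$. By (7) and Lemma 2,
$$c_2\mathbb E[n_0D(\tilde m_{g'})]\le\log|\mathcal N|+c_1n\omega^2+\frac\theta2\{n\mathbb E\ell(m_*)-\mathbb EQ(g')+\mathbb EW\}.$$
By (3), (6) and Lemma 3, the right side is at most a constant times $n\varepsilon_n^2$. Since $n_0/n\to1/2$, we get $D(\tilde m_{g'})=O_p(\varepsilon_n^2)$. With $\hat c=\int(\hat h-h)\,dP_X$, Lemma 4 yields
$$\|\hat h-\hat c-h\|_{L^2(P_X)}=O_p(\varepsilon_n).\tag{8}$$

**Centering.** Let $\zeta_n=r_n\log^{3/2}n$. Uniformly over $g\in\mathcal G^2$ and $u\in\mathbb R$,
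$$\Big|\frac1n\sum_i\Delta_ig(X_i)-\mathbb E[\Delta g(X)]\Big|+\Big|\frac{V_g}n-\bar V_g\Big|(u)+\Big|\int_{-\infty}^u\Big(\frac{N_g}n-\bar N_g\Big)\Big|=O_p(\zeta_n).\tag{9}$$
Indeed, passing to the net costs $O(n^{-3}/b)$. For each $g\in\mathcal N$, the summands $v_j(u)$ and $\int_{-\infty}^uk_j$ are bounded, continuous and monotone in $u$. It therefore suffices to check $O(n)$ quantile points of their means, at a cost of $O(1/n)$. Hoeffding's inequality and a union bound give (9).

By (8), (9) and $\mathbb E[\Delta h(X)]=0$, the constant subtracted in $\hat h^\circ$ is $\hat c+O_p(\varepsilon_n)$. The density bound in (B1) now gives the claim for $\hat h^\circ$.

**The survival function.** Suppose that $N_1,N_2\ge0$ have integral at most one, and that $V_1,V_2$ are continuous, nonincreasing and at least $a>0$ on $(-\infty,u]$. Integration by parts gives
$$\Big|\int_{-\infty}^u\Big(\frac{N_1}{V_1}-\frac{N_2}{V_2}\Big)\Big|\le\frac1{a^2}\sup_{v\le u}|V_1-V_2|(v)+\frac2a\sup_{v\le u}\Big|\int_{-\infty}^v(N_1-N_2)\Big|.\tag{10}$$

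Take $g=\hat h-\hat c$. This bounded shift leaves $\hat S$ unchanged and preserves (9). By (B2),
$$\bar V_g(z_0+g_1(x))\gtrsim P_X\{x':g_1(x')\ge g_1(x)\}.$$
At $x=X$, given the sample, the probability on the right is stochastically at least uniform. Hence $1/\bar V_g(z_0+g_1(X))=O_p(1)$.

Apply (9) and (10), followed by Cauchy–Schwarz with (4) and (8). Uniformly for $u\le z_0+g_1(X)$,
$$\int_{-\infty}^u\frac{N_g}{V_g}=\int_{-\infty}^u(1+\eta_g)\mu_0+O_p(\zeta_n)=\int_{-\infty}^u\mu_0+O_p(\varepsilon_n).$$
Multiply by $w(X)$ and set $u=\log t+g_1(X)$. By (1),
$$\sup_{t\le\tau_0}|\log\hat S(t|X)-\log S(t|X)|\lesssim|g-h|(X)+O_p(\varepsilon_n).$$
The right side is $O_p(\varepsilon_n)$ by (8) and Markov's inequality given the sample. This proves Theorem 2, and with it Theorem 1. ∎

### A.4 Proof of Theorem 3

Set $b=0$, meaning $I(z)=1(z\le Z)$. Then $\omega=0$, and $\ell$ is the log-likelihood up to a term free of the parameters. Identity (2) and Lemma 1 hold with the same proofs.

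Let $k=\lfloor n^{1/(2\alpha_*+1)}\rfloor\le nr_n^2$. Jackson's theorem gives $\bar\pi\in\mathcal P$ with $\|\bar\pi-\log\lambda_0\|_\infty\lesssim k^{-\alpha_*}\lesssim r_n$ on $[0,\tau e^A]$. The hazard $\bar m$ of $(\bar g,\bar\pi)$ thus satisfies $\bar m/m_*=1+O(r_n)$. As in Lemma 3, $\mathbb E\ell(m_*)-\mathbb E\ell(\bar m)\lesssim r_n^2$.

The set $\mathcal P$ is a ball in a normed space of dimension $k+1$, so it has an $n^{-3}$-net of log-cardinality $O(k\log n)$. Markov's polynomial inequality gives $\|\pi'\|_\infty\lesssim k^2\le n$ on $\mathcal P$. The product of this net with $\mathcal N$ therefore contains a hazard $m'$ with $|\log(m'/\hat m)|\lesssim n^{-2}$ for $z\le\log\tau$, where $\hat m$ is the fitted hazard. In particular,
$$\sum_i\ell_i(m')\ge\sum_i\ell_i(\bar m)-2n\rho s-O(1).$$

Apply (7) to this fixed net, summing over all subjects. It gives $\mathbb ED(m')\lesssim r_n^2\log^3n$, and hence the same bound for $\hat m$. Lemma 4 and the centering step give the claim for $h$. The claim for $S$ follows from $\sup_{t\le\tau_0}|\hat S-S|(t|x)\le D_{\hat m}(x)$. ∎

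### A.5 Proof of Proposition 2

Let $\delta_n=r_n\log^2n$ and $g=\hat h^\circ$. By hypothesis, $\|g\|_{L^2}=O_p(\delta_n)$. The argument applies equally to $g=\hat h$ if the hypothesis is made for the uncentered estimator.

Here $S(t|x)=1-t/2$ on $[0,1]$. For $u\le\log0.7$ and large $n$,
$$\int_{-\infty}^uf_b=1-y_b(u)=\sigma_be^u/2,\qquad\sigma_b=\int K(v)\cosh(bv)\,dv,\qquad\sigma_b-1\asymp b^2.$$
Both $y_b$ and the primitive of $f_b$ are bounded on $\mathbb R$ and uniformly Lipschitz on this half-line. So shifting an argument $u\le\log0.6$ by any amount $a$ changes them by $O(|a|)$. Uniformly for such $u$,
$$\bar V_g(u)=y_b(u)+O_p(\delta_n),\qquad\int_{-\infty}^u\bar N_g=\int_{-\infty}^uf_b+O_p(\delta_n).$$
By (9) and (10),
$$\int_{-\infty}^uN_g/V_g=-\log(1-\sigma_be^u/2)+O_p(\delta_n).$$
Since $g(X)=O_p(\delta_n)$, it follows that, uniformly for $t\le1/2$,
$$\hat S(t|X)-S(t|X)=-(\sigma_b-1)t/2+O_p(\delta_n).$$
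The left side is $O_p(\delta_n)$ in $L^2([0,1/2])$ by hypothesis. Therefore $b^2=O(\delta_n)$. ∎
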